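# Classification of the pulse-output nodes for which Granger causality and transfer entropy are equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

Granger causality (GC) and transfer entropy (TE) are both used to infer the connectivity of a network from its activity. For weakly dependent pulse signals, GC is known to equal twice TE when the histories consist of a fixed number of vanishing time bins. Such histories have no duration, and so exclude the memory of the nodes. Here, we ask for which nodes the equivalence holds when the whole history is used. For weakly coupled recurrent networks with finite memory, we compute both pairwise measures to leading order and show that GC is at most twice TE. Among nodes that discard earlier input when they fire, equality holds exactly when the input acts as a pure gain and the uncoupled output is either a self-exciting linear Hawkes process or a pool of identical Poisson units with a dead time. The proof rests on a classification that needs neither weak coupling nor finite memory: among pulse signals with nondegenerate spectrum, these two families are the only ones whose best predictor is linear. They are also the only targets for which vanishing TE always forces vanishing GC. Finally, we explain why the two measures can be close for fast synapses, and show that their ratio can be arbitrarily small.

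## Introduction

The connections of a neural network are hard to observe, and are often inferred from recorded spike trains. Granger causality (GC) [1] uses linear regression and needs only second-order statistics. Transfer entropy (TE) [2] assumes no model, but needs the joint distribution of entire histories. It is therefore useful to know when the first can replace the second. GC equals twice TE for Gaussian variables [3], and to leading order for weakly coupled Ising spins [4]. Tian, Chen, Li, McLaughlin, and Zhou [5] obtained the same relation for networks with pulse output. They keep the history lengths $k,l$ fixed as the bin width $\Delta t$ tends to zero, and require each history to contain at most one pulse. Their simulations suggest that the relation can survive longer histories [5, Fig. S2].

Two issues remain. First, for which nodes does the relation survive? Recovery from a spike, bursting, and adaptation all occur on time scales that a history of vanishing duration cannot resolve. Second, for which pulse signals is the regression underlying GC the best possible predictor? Linear prediction of point processes is well developed [6], and is exact for self-exciting Hawkes processes [7]. Self-inhibition is usually modeled with a nonlinearity that keeps the intensity nonnegative [8, 9]. Dead-time Poisson processes and their superpositions [10] need no such nonlinearity, but we know of no determination of all such cases.

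In this work, we answer both questions with the same list of processes. We first reduce the comparison of GC and TE to a comparison of a signal-to-noise ratio with a Fisher information. The role of Fisher information for weak signals is known [11]. So is the inequality between these two quantities, which has recently been developed as a finite-frequency fluctuation-response inequality for Markovian [12] and history-dependent [13] dynamics. Ref. [12] shows that linear Langevin systems attain equality, and Ref. [13] expresses the slack for jump processes as a variance over histories. Our main results, Theorems 2 and 3, determine all pulse-output nodes in a broad class for which the slack vanishes.

## Results

### Concepts of full-history GC and TE

A pulse signal $X$ is a stationary simple point process on $\mathbb R$ with rate $0<r<\infty$. Write $\bar X(f)=\int f\,dX-r\int f\,dt$. A hat denotes the Fourier transform, $\check f(t)=f(-t)$, and $\delta_0$ is the unit mass at zero. The spectrum $S_X$ is defined by
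$$\operatorname{Var}\bar X(f)=\frac1{2\pi}\int|\hat f|^2S_X\,d\omega .$$
We call $X$ *regular* if it has a square-integrable conditional intensity and $S_X$ lies between two positive constants. Then $\mathcal L=\{\bar X(f):f\in L^2(\mathbb R)\}$ is a closed space of random variables.

Consider a jointly stationary pair $X,Y$. Let $\lambda^X$ and $\lambda^{XY}$ be the intensities of $X$ at time $0$ given the past of $X$ and the past of both signals, respectively. We assume that they are square integrable. Let $\Pi^X$ and $\Pi^{XY}$ be the orthogonal projections onto the closed spans of the constants and the corresponding past pulse counts. The GC and TE rates are
$$\mathcal G_{Y\to X}=\frac1r\,E\big[(\Pi^{XY}\lambda^{XY}-\Pi^X\lambda^{XY})^2\big],\qquad
\mathcal T_{Y\to X}=E\Big[\lambda^{XY}\log\frac{\lambda^{XY}}{\lambda^X}\Big].\tag{1}$$
The second is the rate of Ref. [14]. For the networks below, these are the limits of $G_{Y\to X}(k,l;1)/\Delta t$ and $T_{Y\to X}(k,l;1)/\Delta t$ of Ref. [5] as $\Delta t\to0$ and $k\Delta t,\,l\Delta t\to\infty$ (*SI Appendix, Text 2*).

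Consider a network of $N$ nodes with memory $K<\infty$ and coupling strength $\varepsilon$. The history $\xi_i(t)\subset(0,K]$ of node $i$ is the set of ages of its pulses in $[t-K,t)$. Given the past of the whole network, node $i$ fires with intensity
$$\lambda_i(t)=\rho_i(\xi_i(t))\,\gamma_i^\varepsilon(\xi_1(t),\dots,\xi_N(t)),\tag{2}$$
and distinct nodes never fire simultaneously. We assume the following for all small $\varepsilon\ge0$. Throughout, $C$ denotes constants independent of $\varepsilon$.

**(A1) Stability.** We have $\rho_i\ge0$, $\rho_i(\emptyset)>0$, and $\lambda_i\le\bar\mu+\sum_{u\in\xi_i}\bar h(u)$, for a constant $\bar\mu$ and a bounded $\bar h\ge0$ on $(0,K]$ with $\int\bar h<1$.

**(A2) Weak inputs add.** We have $C^{-1}\le\gamma_i^\varepsilon\le C$ and, for bounded measurable functions $b_{ij}$,
$$|\gamma_i^\varepsilon-1-\varepsilon v_i|\le C\varepsilon^2\Big(1+\sum_j|\xi_j|\Big)^2,\qquad v_i=\sum_{j\ne i}\sum_{u\in\xi_j}b_{ij}(\xi_i,u).$$

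The dependence of a node on its own history may be strong and nonlinear. The network has a stationary version, and at $\varepsilon=0$ its nodes are independent and regular (*SI Appendix, Text 1*). Examples are given in *Materials and Methods*.

### Mathematical relation between GC and TE

Fix two nodes $X,Y$ and put $b=b_{XY}$, extended by zero outside $u\in(0,K]$. The other nodes are unobserved, and $X$ may also drive $Y$. Unless marked with $\varepsilon$, expectations and spectra now refer to the uncoupled network. Write $\xi$ for the history of $X$, $\lambda=\rho_X(\xi)$, and $dM=dX-\lambda\,dt$. Define
$$Z(\varphi)=\int\Big[\int b(\xi(t),u)\varphi(t-u)\,du\Big]dM(t),\qquad J(\omega)=E\big[\lambda\,|\hat b(\xi,\omega)|^2\big],$$
$$R(t)=\mathbf 1_{t>0}\,E\Big[\lambda(t)\Big(b(\xi(t),t)+\int_{(0,t)}b(\xi(u),u)\,dM(u)\Big)\Big].$$
Here $Z(\varphi)$ is the derivative of the log-likelihood of $X$ with respect to an input $\varphi$, $J$ is the Fisher information spectrum, and $R$ is the response of the firing rate to one input pulse. The martingale property of $M$ gives
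$$E\,Z(\varphi)^2=\frac1{2\pi}\int J|\hat\varphi|^2d\omega,\qquad E[\bar X(f)Z(\varphi)]=\int f\,(R*\varphi)\,dt.\tag{3}$$

**Theorem 1.** *For every pair of nodes in the network of Eq. 2,*
$$\lim_{\varepsilon\to0}\frac{\mathcal G^\varepsilon_{Y\to X}}{\varepsilon^2}=\frac1{2\pi}\int\frac{|\hat R|^2}{S_X}S_Y\,d\omega,\qquad
\lim_{\varepsilon\to0}\frac{2\mathcal T^\varepsilon_{Y\to X}}{\varepsilon^2}=\frac1{2\pi}\int JS_Y\,d\omega.\tag{4}$$
*The first limit is at most the second. They are equal if and only if $Z(\varphi)\in\mathcal L$ for every $\varphi\in L^2$.*

*Proof.* The limits are derived in *SI Appendix, Texts 3–5*. By Eq. 3, the projection of $Z(\varphi)$ onto $\mathcal L$ is $\bar X(f)$ with $\hat f=\hat R\hat\varphi/S_X$. Hence
$$\operatorname{dist}(Z(\varphi),\mathcal L)^2=\frac1{2\pi}\int\Big(J-\frac{|\hat R|^2}{S_X}\Big)|\hat\varphi|^2d\omega.\tag{5}$$
Since $\varphi$ is arbitrary, the bracket is nonnegative almost everywhere. Both assertions follow because $S_Y>0$. ∎

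When $J\not\equiv0$, we put
$$\eta=\lim_{\varepsilon\to0}\frac{\mathcal G^\varepsilon_{Y\to X}}{2\mathcal T^\varepsilon_{Y\to X}}\in[0,1].$$
Our question is when $\eta=1$.

### Pulse signals whose best predictor is linear

In this subsection, $X$ is any regular pulse signal and $\lambda$ is its intensity. We call $X$ *linear* if $\Pi^X\lambda(0)=\lambda(0)$. Equivalently,
$$\lambda(t)=r+\bar X(h(t-\cdot))\tag{6}$$
for some $h\in L^2$ vanishing on $(-\infty,0]$. There are two evident families.

- A *Hawkes process* has $\lambda(t)=\mu+\sum_{\tau<t}h(t-\tau)$, where $\tau$ runs over the pulses, $\mu>0$, $h\ge0$, and $\int h<1$. This includes the Poisson process.
- A *dead-time pool* has $\lambda(t)=\nu\,\big(c-X([t-d,t))\big)$, where $\nu,d>0$ and $c$ is a positive integer. This is the superposition of $c$ independent units, each firing at rate $\nu$ except during a time $d$ after its own pulses.

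We prove that there are no others, with no assumption on the sign, smoothness, or support of $h$.

**Theorem 2.** *A regular pulse signal is linear if and only if it is a Hawkes process or a dead-time pool.*

*Proof.* Both families satisfy Eq. 6; for a Hawkes process, $r\int h^2\le E\lambda^2<\infty$. The idea of the converse is that the intensity must remain nonnegative after every burst that can occur.

*Step 1: viable functions.* Let $\beta$ be locally integrable on a half-line $[t_0,\infty)$. Call $t_0<t_1<\dots<t_n$ *admissible* if $\beta(t_i)+\sum_{1\le j<i}h(t_i-t_j)>0$ for $1\le i\le n$. Call $\beta$ *viable* if, for every $n\ge0$ and almost every admissible tuple,
$$\beta+\sum_{j=1}^nh(\cdot-t_j)\ge0\quad\text{a.e. on }(t_n,\infty).$$
A viable function is nonnegative, and its restriction to a later half-line is viable. By Fubini's theorem,

> **(V)** If $\beta$ is viable, then for almost every $u$ with $\beta(u)>0$, the function $\beta+h(\cdot-u)$ is viable on $[u,\infty)$.

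For $t>0$, Eq. 6 reads $\lambda(t)=\beta_0(t)+\sum_{0\le\tau<t}h(t-\tau)$, where
$$\beta_0(t)=r-r\int_0^th+\bar X\big(h(t-\cdot)\mathbf 1_{(-\infty,0)}\big)$$
depends only on the past and has a locally integrable version. Use the positive part of this expression for $\lambda$ as a version of the intensity. Given the past, the density for the pulses in $[0,t)$ to be exactly $t_1,\dots,t_n$ is $\prod_i\lambda(t_i)\exp(-\int_0^t\lambda)$ [15]. It is positive on admissible tuples. The expression for $\lambda$ is almost surely nonnegative at almost every time, so $\beta_0$ is almost surely viable. Since $r>0$, it is nonzero with positive probability.

*Step 2: either $h\ge0$, or $h$ is a negative constant near zero.* Suppose first that for every viable $\beta$, and almost every $u$ with $\beta(u)>0$, the function $\beta+h(\cdot-u)$ does not vanish a.e. on any interval $(u,u+\delta)$. Fix a nonzero viable $\beta$ and one such point $u_1$ at which (V) holds. For every $n$ and $\zeta>0$, repeated use of (V) gives $u_1<\dots<u_n<u_1+\zeta$ with
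$$\beta+\sum_{i=1}^nh(\cdot-u_i)\ge0\quad\text{a.e. on }(u_1+\zeta,\infty).$$
Translation is continuous in $L^1_{\rm loc}$, so letting $\zeta\to0$ gives $\beta+nh(\cdot-u_1)\ge0$ a.e. on $(u_1,\infty)$. Letting $n\to\infty$ gives $h\ge0$.

Otherwise there are a viable $\beta$, a number $\delta>0$, and a set $D\subset\{\beta>0\}$ of positive measure such that
$$h(t-u)=-\beta(t)\quad\text{for every }u\in D\text{ and a.e. }t\in(u,u+\delta).$$
Comparing two points of $D$ at distance $p<\delta$ gives $h(s+p)=h(s)$ for a.e. $s\in(0,\delta-p)$. By Steinhaus's theorem, every sufficiently small $p$ is such a distance. Thus $h$ equals a constant $-\nu$ a.e. on $(0,\delta)$, and $\beta=\nu$ a.e. on $(u,u+\delta)$ for $u\in D$. Taking $u$ to be a density point of $D$ shows that $\nu>0$.

*Step 3: in the second case, every viable function is nondecreasing and takes values in $\{0,\nu,2\nu,\dots\}$.* Let $t$ be an interior Lebesgue point of a viable $\beta$, put $n=\lceil\beta(t)/\nu\rceil$, and let $0<\zeta<\delta$. The set $\{\beta>(n-1)\nu\}$ has density one at $t$. Choose points $t-\zeta<u_1<\dots<u_n<t$ successively in this set, avoiding the exceptional null sets. After $i$ choices, the current function equals $\beta-i\nu$ a.e. on $(u_i,t+\delta-\zeta)$. For $i<n$ it is positive on the chosen set, so (V) applies at each stage.

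After $n$ choices we obtain $\beta\ge n\nu$ a.e. on $(t,t+\delta-\zeta)$. Since $t$ is a Lebesgue point, $\beta(t)\ge n\nu$. Hence $\beta(t)=n\nu$, and $\beta\ge\beta(t)$ a.e. on $(t,t+\delta)$. This proves the claim.

*Step 4: $h$ is integrable.* In the second case, Step 3 and (V) show that $h$ takes values in $\nu\mathbb Z$. Thus $h\in L^2$ implies $h\in L^1$. For the first case, note that $M(g)=\int g\,(dX-\lambda\,dt)$ equals $\bar X(g-\check h*g)$ and has variance $r\|g\|_2^2$. Therefore
$$|1-\hat h|^2S_X=r,\tag{7}$$
and $\hat h$ is bounded. Parseval's identity with the Fejér kernel gives $\int h(t)(1-t/T)_+\,dt\le\|\hat h\|_\infty$ for every $T$. As $h\ge0$, it is integrable.

In both cases, with $\mu=r(1-\int h)$, we now have
$$\lambda(t)=\mu+\sum_{\tau<t}h(t-\tau),\qquad E|\beta_0(t)-\mu|\le r\int_t^\infty|h|\longrightarrow0.$$

*Step 5: identification.* Since $\beta_0\ge0$, we have $\mu\ge0$. Eq. 7 and the continuity of $\hat h$ exclude $\int h=1$, so $\mu>0$. In the first case $X$ is therefore a Hawkes process.

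In the second case, Step 3 shows that $\beta_0$ eventually equals $\mu$. Hence $\mu=c\nu$ for a positive integer $c$, and the constant function $\mu$ is viable. By (V) and Step 3, $h$ is nondecreasing on $(0,\infty)$. It starts at $-\nu$, takes values in $\nu\mathbb Z$, and is integrable. Thus $h=-\nu\mathbf 1_{(0,d]}$ a.e. for some $d$, and $X$ is a dead-time pool. ∎

### Nodes for which GC and TE are equivalent

We return to the network. Let $d_X\ge0$ be the absolute refractory period of the uncoupled node $X$, *i.e.*, the essential infimum of its interpulse interval. Put $\operatorname{age}(\xi)=\min(\xi\cup\{K\})$. We say that $X$ *resets its input* if
$$b(\xi,\cdot)=a(\xi,\cdot)*\kappa,\qquad a(\xi,\cdot)\text{ is carried by }\big[0,(\operatorname{age}(\xi)-d_X)_+\big].\tag{8}$$
Here $\kappa\ne0$ is a finite signed measure with compact support in $[0,\infty)$, the synaptic current caused by one pulse. The signed measures $a(\xi,\cdot)$, of uniformly bounded variation, describe how the node integrates that current.

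Eq. 8 says that current received before the end of the last refractory period is forgotten. The node may still remember its own earlier pulses. The class contains integrate-and-fire neurons with escape noise, and every node that responds only to the present current. We call the input a *pure gain* if $a(\xi,\cdot)=a_0\delta_0$ almost surely on $\{\lambda>0\}$, for a constant $a_0$.

**Theorem 3.** *Suppose that $X$ resets its input and $J\not\equiv0$. Then $\eta=1$ if and only if the input is a pure gain and the uncoupled output of $X$ is a Hawkes process or a dead-time pool. In every other case $\eta<1$, whatever the synaptic current $\kappa$ and the source $Y$.*

*Proof.* For continuous $g$ with compact support, put
$$q_g(t)=\int g(t-u)\,a(\xi(t),du),\qquad Z_a(g)=\int q_g\,dM.$$
As in Eq. 3, $E\,Z_a(g)^2\le C\|g\|_2^2$, so $Z_a$ extends to $L^2$. Moreover $Z(\varphi)=Z_a(\kappa*\varphi)$. The function $\hat\kappa$ is entire and not identically zero, so the functions $\kappa*\varphi$ are dense in $L^2$. By Theorem 1, $\eta=1$ is equivalent to
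$$Z_a(g)\in\mathcal L\quad\text{for all }g\in L^2.\tag{9}$$
For a pure gain and a linear signal, $Z_a(g)=a_0\bar X(g-\check h*g)$, so Eq. 9 holds. Now assume Eq. 9.

*Step 1: the node cannot integrate its input.* Let $g$ be continuous with compact support in $(-\infty,0)$, and write $Z_a(g)=\bar X(f)$. We claim that $f=0$ a.e. on $(0,\infty)$.

Fix $T>0$ and condition on the pulses outside $(0,T)$, on the event that $[T,T+K]$ is empty. This event has positive probability given any past, and after it the node restarts from the empty history. The conditional density of the pulses $t_1<\dots<t_n$ in $(0,T)$ is therefore proportional to
$$\prod_i\lambda(t_i)\exp\Big(-\int_0^{T+K}\lambda\,dt\Big).$$
If this is positive for a tuple, it remains positive when $t_n$ is deleted. So, for almost every possible tuple, the identity $Z_a(g)=\bar X(f)$ holds both with and without $t_n$. The deletion changes the right side by $f(t_n)$.

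Suppose that the pulse $\tau'$ preceding $t_n$ satisfies $\tau'\ge-d_X$. By Eq. 8, for $t>\max(\tau',0)$ the value $q_g(t)$ involves only values of $g$ on $[0,\infty)$. It thus vanishes in both configurations. The deletion leaves $Z_a(g)$ unchanged, and so $f(t_n)=0$.

Since $T$ is arbitrary, almost surely $f$ vanishes at every positive pulse whose predecessor is at least $-d_X$. By Campbell's formula, such pulses have mean density
$$r\,P(\text{interpulse interval}\le t+d_X)$$
at time $t$. This is positive for every $t>0$ by the definition of $d_X$, and the claim follows.

Thus $Z_a(g)$ is determined by the past of time $0$, and its martingale increment after $0$ vanishes:
$$\int_0^\infty E[\lambda(t)q_g(t)^2]\,dt=0.$$
By stationarity the integrand is continuous in $t$, so it vanishes at $t=0$. Let $g$ run over a countable dense family. We find that $a(\xi,\cdot)=a(\xi)\delta_0$ almost surely on $\{\lambda>0\}$, for a bounded function $a(\xi)$.

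*Step 2: the gain is constant.* By translation and approximation, the claim of Step 1 gives
$$\int_0^\delta a(\xi(t))\,dM(t)=\bar X(f_\delta),\qquad f_\delta=0\text{ on }(\delta,\infty).\tag{10}$$
Regularity gives $\|f_\delta\|_2\le C\sqrt\delta$. Put $\Theta=\int_0^\delta f_\delta\lambda\,dt$, so that $E\Theta^2\le C\delta^2$. Subtracting from Eq. 10 its conditional expectation given the past of time $0$, we obtain
$$\int_0^\delta\big(a(\xi(t))-f_\delta(t)\big)\,dM(t)=\Theta-E[\Theta\mid\text{past}].$$
Taking second moments yields $\delta\min_{x\in\mathbb R}E[\lambda\,(a(\xi)-x)^2]\le C\delta^2$. Letting $\delta\to0$ shows that the input is a pure gain, and $a_0\ne0$ because $J\not\equiv0$.

*Step 3: the signal is linear.* Divide Eq. 10 by $a_0$ and shift it by $-\delta$. This shows that $\delta^{-1}\int_{-\delta}^0\lambda\,dt$ is fixed by $\Pi^X$. These averages converge in $L^2$ to $\lambda(0)$. Hence $X$ is linear, and Theorem 2 applies. ∎

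Hawkes processes and pools with $c\ge2$ have arbitrarily short interpulse intervals. Thus a node in Theorem 3 with $d_X>0$ can satisfy the equivalence only if it is a single dead-time Poisson unit. Any gradual recovery or adaptation makes the inequality strict.

### Mechanism underlying the approximate agreement of GC and TE

We next determine the size of the gap for nodes that respond to the present current, *i.e.*, $b(\xi,u)=a(\xi)\kappa(u)$ with bounded functions $a$ and $\kappa$. Write $\langle a\rangle=E[\lambda\,a(\xi)]/r$ for the average over pulse times.

**Theorem 4.** *For such a node with $J\not\equiv0$, put $\eta_*=\langle a\rangle^2/\langle a^2\rangle$.*

*(i) If $\kappa$ is replaced by $\kappa(\cdot/\sigma)$ and $\sigma\to0$, then $\eta\to\eta_*$.*

*(ii) For a pure gain,*
$$1-\eta\le\frac{\|\kappa\|_1^2}{\|\kappa\|_2^2}\cdot\frac{\operatorname{Var}\lambda}{r}\cdot\frac{\sup S_Y}{\inf S_Y}.$$

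*(iii) If $X$ is linear, then $\eta=\eta_*$ for every $\kappa$ and $Y$. For a Hawkes node with additive input, $a=1/\rho_X$, this gives $\eta=1/(rE[1/\lambda])$. With $\alpha=\int h$ and $rK<1$,*
$$1-\alpha\le\eta\le\frac{1-\alpha}{1-rK}.$$

*Proof.* (i) We have $J=r\langle a^2\rangle|\hat\kappa|^2$. By stationarity, $R=r\langle a\rangle\kappa+\chi*\kappa$, where
$$\chi(t)=\mathbf 1_{t>0}\,E\int_0^1\lambda(s+t)\,a(\xi(s))\,dM(s)$$
is integrable (*SI Appendix, Text 1*). As $|\omega|\to\infty$, the Riemann–Lebesgue lemma gives $\hat\chi\to0$ and $S_X\to r$. By Eq. 4, $\eta$ is the average of $|r\langle a\rangle+\hat\chi|^2/(r\langle a^2\rangle S_X)$ with weight proportional to $|\hat\kappa(\sigma\omega)|^2S_Y(\omega)$. The normalized weight of every bounded set tends to zero with $\sigma$, which proves (i).

(ii) Take $a=1$. Then $Z(\varphi)$ differs from $\bar X(\kappa*\varphi)\in\mathcal L$ by $\int(\kappa*\varphi)(\lambda-r)\,dt$. By Eq. 5, the measure $(J-|\hat R|^2/S_X)\,d\omega/2\pi$ is at most $|\hat\kappa|^2$ times the spectral measure of $\lambda-r$. The latter has total mass $\operatorname{Var}\lambda$. The two limits in Eq. 4 thus differ by at most $\|\kappa\|_1^2\operatorname{Var}\lambda\,\sup S_Y$, while the second is at least $r\|\kappa\|_2^2\inf S_Y$.

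(iii) By Eq. 7, the map $g\mapsto g-\check h*g$ is invertible on $L^2$, so $\mathcal L=\{M(g):g\in L^2\}$. The projection of $Z_a(g)$ onto this space is $\langle a\rangle M(g)$. The two variances are $r\langle a^2\rangle\|g\|_2^2$ and $r\langle a\rangle^2\|g\|_2^2$, whence $\eta=\eta_*$. For additive input, $\langle a\rangle=1/r$ and $\langle a^2\rangle=E[1/\lambda]/r$. The bounds follow from $\lambda\ge\mu=r(1-\alpha)$ and $P(\lambda=\mu)\ge1-rK$. ∎

The factor $\|\kappa\|_1^2/\|\kappa\|_2^2$ is the duration of the synaptic current. The two measures are therefore close when the current is brief and the gain varies little between pulses. In contrast, letting $\mu\to0$ in (iii) gives $\eta\to1-\alpha$, which can be any number in $(0,1)$. GC can thus be an arbitrarily small fraction of TE even when its linear regression model is correct to first order.

### Relation between the connections inferred by GC and by TE

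The two families also answer a question in which the coupling need not be weak.

**Theorem 5.** *Let $X$ be a regular pulse signal. The implication*
$$\mathcal T_{Y\to X}=0\ \Longrightarrow\ \mathcal G_{Y\to X}=0$$
*holds for every jointly stationary $Y$ for which Eq. 1 is defined if and only if $X$ is a Hawkes process or a dead-time pool.*

*Proof.* Vanishing TE means $\lambda^{XY}=\lambda^X$. If $X$ is linear, this variable is fixed by both projections, so GC vanishes.

Otherwise, let $e(t)$ be the intensity minus its linear predictor. It has mean zero and is not identically zero. Given $X$, let $Y$ be Poisson with rate $2+\operatorname{sgn}e(t)$. The past of $Y$ is conditionally independent of the future of $X$ given the past of $X$, so TE vanishes. However,
$$\delta^{-1}E\big[e(0)\,Y([-\delta,0))\big]\to E|e(0)|>0\quad\text{as }\delta\to0.$$
Hence $r\mathcal G_{Y\to X}=E[(\Pi^{XY}e(0))^2]>0$. Theorem 2 completes the proof. ∎

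## Discussion

In this work, we have determined when the equivalence of GC and TE for pulse signals extends to full histories. The results are consistent with Ref. [5], which concerns a different limit. With full histories, the equivalence becomes an inequality, and equality singles out two families of nodes.

First, pairwise reconstruction remains valid at weak coupling. By Theorem 1, TE is of exact order $\varepsilon^2$ for a connection with $J\not\equiv0$, and both measures are $o(\varepsilon^2)$ for an absent connection. However, they need not rank connections alike. A connection with $\eta<1/2$ can have twice the TE of a connection with $\eta=1$ and still have the smaller GC.

Second, the inequality needs the additivity of input pulses in (A2). In the proof of Theorem 5, give $Y$ the rate $2+\varepsilon F$, where $F$ is a bounded function of a finite history of $X$ with $E[e(0)F]>0$. The same argument then gives $\mathcal G_{Y\to X}\ge\varepsilon^2/C$ and $\mathcal T_{Y\to X}=0$. A nonadditive synapse can therefore create GC in the wrong direction at leading order.

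Finally, Theorems 2 and 5 apply to all regular pulse signals, whereas Theorems 1, 3, and 4 assume finite memory and the intensity model of Eq. 2. We have not proved the latter for Hodgkin–Huxley neurons, or for hard-threshold neurons driven by hidden noise.

## Materials and Methods

Below, $I(t)=\sum_j\int\kappa_j(t-s)\,dX_j(s)$ is the total synaptic current from the other nodes, with bounded, compactly supported $\kappa_j$.

### Gain-modulated models

The intensity is $\rho(\xi)\exp\psi(\varepsilon I)$, where $\psi$ and its first two derivatives are bounded, $\psi(0)=0$, and $\psi'(0)=1$. Any $\rho$ for which (A1) holds is allowed. The input is a pure gain. This includes generalized linear models with exponential link, nonpositive history filter, and saturating input.

### Additive Hawkes model

The intensity is $\rho(\xi)+\psi(\varepsilon I)$, where $\rho(\xi)=\mu+\sum_{u\in\xi}h(u)$. Here $h\ge0$ is bounded, $\int h<1$, and $\psi$ is as above with $|\psi|\le\mu/2$. Then $a(\xi,\cdot)=\delta_0/\rho(\xi)$.

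### Integrate-and-fire model with escape noise

The neuron is silent for a time $d<K$ after each pulse. Afterwards it fires at rate $\phi(V)$ [16], with
$$V(t)=V_0(\xi)+\varepsilon\int_0^{\operatorname{age}(\xi)-d}e^{-u/\tau_m}I(t-u)\,du.$$
The function $\phi$ lies between two positive constants and has two bounded derivatives. After enlarging $K$ by the duration of the currents, Eq. 8 holds with an absolutely continuous $a(\xi,\cdot)$. By Theorem 3, $\eta<1$ whenever $J\not\equiv0$.

# SI Appendix

## 1 Regeneration and regularity of the network

Construct node $i$ by thinning a unit Poisson measure on $\mathbb R\times\mathbb R_+$, using independent measures for different nodes [8]. From the same measure, construct the stationary Hawkes process $H_i$ with baseline $\bar\mu$ and kernel $\bar h$. By (A1) and induction over pulses, a network whose initial histories are contained in the $H_i$ remains contained in them.

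The sum $H=\sum_iH_i$ is a Hawkes process with a compactly supported kernel of mass less than one. Its counts have all moments. The return time of its window of length $K$ to the empty state has an exponential moment [9, Proposition 3.4]. Since $H$ regenerates at these times, the stationary waiting time for an empty window also has an exponential tail.

After an empty window of $H$, the network is determined by the later Poisson points. This defines its stationary version and gives the following property.

> **(M)** Two networks with the same $\varepsilon$, run from time $s$ from histories contained in the $H_i$, agree on $[s+t,\infty)$ outside an event of probability $Ce^{-t/C}$.

Call a functional *local* if it depends on the pulses in an interval of bounded length and is bounded by a fixed polynomial in their number. Its moments are bounded uniformly in $\varepsilon$. Two local functionals at distance $t$ have covariance $O(e^{-t/C})$. To see this, restart the network from the empty history just after the first interval, and apply (M) and Hölder's inequality. The same restart shows that $R(t)$ and $\chi(t)$ are $O(e^{-t/C})$, since the martingale integrals in their definitions have mean zero.

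For $t>0$, the covariance density of a pulse of $X$ at $s+t$ and a pulse of $Y$ at $s$ is
$$c^\varepsilon_{XY}(t)=E^\varepsilon\int_0^1\lambda_X(s+t)\,dY(s)-r_X^\varepsilon r_Y^\varepsilon,\tag{S1}$$
and $c^\varepsilon_{XY}(-t)=c^\varepsilon_{YX}(t)$. This includes $Y=X$. The restart again gives $|c^\varepsilon_{XY}(t)|\le Ce^{-|t|/C}$. In particular, the uncoupled covariance measure $\Gamma_X=r\delta_0+c_{XX}$ has a bounded Fourier transform $S_X$.

For the lower bound on $S_X$, take $\varepsilon=0$ and divide time into intervals of length $K$. For one such interval $Q$ and a bounded, compactly supported $f$, put
$$D_Q=\int_Qf\,dX-E\Big[\int_Qf\,dX\ \Big|\ X\text{ outside }Q\Big].$$
By finite memory, $D_Q$ depends only on $Q$ and its two neighbors. With a fixed positive probability both neighbors are empty. On that event, (A1) and the likelihood formula bound from below both the conditional probability that $Q$ is empty and the conditional density of a single pulse anywhere in $Q$. Hence $ED_Q^2\ge C^{-1}\int_Qf^2$.

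The variables $D_Q$ for every second interval are orthogonal, and $E[\bar X(f)D_Q]=ED_Q^2$. Bessel's inequality, applied to the even and the odd intervals, gives $\operatorname{Var}\bar X(f)\ge C^{-1}\|f\|_2^2$. Thus every uncoupled node is regular.

## 2 The limit of small time bins

Put $\Delta=\Delta t$ and $x=X([0,\Delta))$. By definition, $G$ is the log ratio of the residual variances of $x$ after regression on $k$ past bins of $X$, without and with $l$ past bins of $Y$. Likewise, $T$ is the difference of the two conditional entropies of $x$.

Every past count is an $L^2$ limit of sums of bins. Hence the projections and conditional expectations associated with the bins converge strongly to those associated with the full pasts. Also $\Delta^{-1}\int_0^\Delta\lambda_X\,dt\to\lambda_X(0)$ in $L^2$. The two residual variances are therefore $r\Delta+O(\Delta^2)$, and their difference is $r\mathcal G\Delta^2+o(\Delta^2)$. This gives $G/\Delta\to\mathcal G$.

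By (A1), $E[x(x-1)\mid\text{past}]\le C\Delta^2(1+|\xi_X|)^2$. Thus $(x-1)_+$ has entropy $O(\Delta^2\log(1/\Delta))$, and we may replace $x$ by $\min(x,1)$. Write its two conditional means as $\Delta p_X$ and $\Delta p_{XY}$. Then $p_X\to\lambda^X$ and $p_{XY}\to\lambda^{XY}$ in $L^2$.

The binary entropy at $\Delta p$ is $\Delta p(1-\log\Delta)-\Delta p\log p+O(\Delta^2p^2)$. Since $Ep_X=Ep_{XY}$,
$$T/\Delta=E[p_{XY}\log p_{XY}]-E[p_X\log p_X]+o(1)\to\mathcal T.$$

## 3 First-order expansion of the covariances

Put $L=\lceil\varepsilon^{-1/20}\rceil$ and
$$W_n=\sum_i\int_n^{n+1}v_i\,(dX_i-\rho_i\,dt).$$
Let $F$ depend on the pulses in at most two intervals of bounded length inside $[-L/2,L/2]$, and be bounded by a fixed polynomial in their number. We claim that, uniformly in such $F$,
$$E^\varepsilon F=EF+\varepsilon\sum_{n\in\mathbb Z}E[FW_n]+O(\varepsilon^{3/2}).\tag{S2}$$

By (M), we may start both the coupled and the uncoupled network from the empty history at time $-L$, at a cost $O(e^{-L/C})$. Their likelihood ratio $\Lambda$ on $[-L,L]$ satisfies [15]
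$$\log\Lambda=\sum_i\int\log\gamma_i^\varepsilon\,dX_i-\sum_i\int\rho_i(\gamma_i^\varepsilon-1)\,dt.$$
Under either law, the probability of more than $L^2$ pulses is $O(L^{-p})$ for every $p$, by the moment bounds. That event is negligible by Hölder's inequality. On its complement, (A1) and (A2) give
$$\log\Lambda=\varepsilon W+O(\varepsilon^2L^7),\qquad W=\sum_{-L\le n<L}W_n=O(L^5).$$
Hence $\Lambda=1+\varepsilon W+O(\varepsilon^2L^{10})$, and $\varepsilon^2L^{10}=O(\varepsilon^{3/2})$.

It remains to return to the stationary law in $E[FW]$. For $n\ge-3L/4$, (M) applies. For $n<-3L/4$, the terms are exponentially small under either law, because $W_n$ has mean zero and is far from $F$. For $n>L/2$, they vanish by the martingale property. This proves Eq. S2, and shows that the sum in it is $O(L)$. In particular, the law of the network history at time $0$ converges in total variation as $\varepsilon\to0$.

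Apply Eq. S2 to the rates and to the expectation in Eq. S1, expanding the intensities by (A2). Uniformly for $|t|\le L/4$, we obtain
$$c^\varepsilon_{XX}(t)=c_{XX}(t)+O(\varepsilon L),\qquad c^\varepsilon_{XY}(t)=\varepsilon\,\dot c(t)+O(\varepsilon^{3/2})\quad(Y\ne X),$$
where $\dot c$ does not depend on $\varepsilon$.

To identify $\dot c$, take $F=\bar X(f)\bar Y(g)$ with bounded, compactly supported $f,g$. The term of $W_n$ containing $b_{ij}$ involves only nodes $i$ and $j$. By independence, it contributes only if $\{i,j\}=\{X,Y\}$. The term containing $b_{XY}$ contributes $E[\bar X(f)Z(\Gamma_Y*g)]$, and the other term is symmetric. By Eq. 3,
$$\dot c=R*\Gamma_Y+\Gamma_X*\check R',\tag{S3}$$
where $R'$ is the response of $Y$ to a pulse of $X$. This is the familiar linear-response form of the cross-correlation [17].

All these functions have uniformly exponential tails. Combining the tails with the estimates for $|t|\le L/4$ gives
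$$c^\varepsilon_{XX}\to c_{XX},\qquad c^\varepsilon_{YY}\to c_{YY},\qquad c^\varepsilon_{XY}/\varepsilon\to\dot c\qquad\text{in }L^1\cap L^2.\tag{S4}$$

## 4 Weak-coupling limit of GC

Represent centered linear functionals of each past by functions of age in $L^2(0,\infty)$. Let $\mathbf A_\varepsilon$ and $\mathbf B_\varepsilon$ be the covariance operators of the pasts of $X$ and $Y$, and let $\mathbf C_\varepsilon$ be their cross-covariance operator. By Eq. S4 and regularity, the first two converge in norm to invertible operators, and $\|\mathbf C_\varepsilon\|=O(\varepsilon)$.

The autoregression kernel of $X$ is $h_\varepsilon=\mathbf A_\varepsilon^{-1}\big(c^\varepsilon_{XX}|_{(0,\infty)}\big)$, and it converges in $L^2$ to $h_0$. The covariance of the residual with the past of $Y$ is
$$w_\varepsilon=\big((\delta_0-h_\varepsilon)*c^\varepsilon_{XY}\big)\big|_{(0,\infty)}.$$
The Schur complement formula gives
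$$r_X^\varepsilon\,\mathcal G^\varepsilon_{Y\to X}=\big(w_\varepsilon,\ (\mathbf B_\varepsilon-\mathbf C_\varepsilon^*\mathbf A_\varepsilon^{-1}\mathbf C_\varepsilon)^{-1}w_\varepsilon\big)_{L^2}.$$

The equation defining $h_0$ says that $(\delta_0-h_0)*\Gamma_X$ vanishes on $(0,\infty)$. So does its convolution with $\check R'$, which is supported on negative times. Thus the reverse connection in Eq. S3 drops out, and
$$w_\varepsilon/\varepsilon\to\mathbf B_0z\quad\text{in }L^2,\qquad z=(\delta_0-h_0)*R\in L^2(0,\infty).$$
Consequently,
$$\frac{r\,\mathcal G^\varepsilon_{Y\to X}}{\varepsilon^2}\to(z,\mathbf B_0z)_{L^2}=\frac1{2\pi}\int|1-\hat h_0|^2|\hat R|^2S_Y\,d\omega.$$

Finally, $(\delta_0-\check h_0)*(\delta_0-h_0)*\Gamma_X$ is $r\delta_0$ plus a function supported on negative times. It is also even, so that function is zero. Therefore $|1-\hat h_0|^2=r/S_X$, which proves the first limit in Eq. 4.

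## 5 Weak-coupling limit of TE

We first show that the infinite past of the observed nodes carries asymptotically no information about the present histories of the others. Let $U$ be a set of nodes, $V$ its complement, and $\mathcal F^U$ the past of $U$ at time $0$. Let $\pi_V$ be the uncoupled stationary law of the histories $\xi_V$. We claim that
$$E^\varepsilon\big\|P^\varepsilon(\xi_V(0)\in\cdot\mid\mathcal F^U)-\pi_V\big\|_{\rm TV}\to0.\tag{S5}$$

Condition on the whole past at time $0$, and compare the coupled and uncoupled continuations on $[0,\ell)$. Their mean relative entropy is
$$\ell\sum_iE^\varepsilon\big[\rho_i(\gamma_i^\varepsilon\log\gamma_i^\varepsilon-\gamma_i^\varepsilon+1)\big]\le C\varepsilon^2\ell.$$
Under the uncoupled continuation, $U$ and $V$ are independent. By the chain rule, the same bound holds for the conditional law of $V$ given also the pulses of $U$ in $[0,\ell)$, relative to the uncoupled continuation of $V$.

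Pinsker's inequality and (M) now show that this conditional law of $\xi_V(\ell)$ is within $C\varepsilon\sqrt\ell+Ce^{-\ell/C}$ of $\pi_V$, in mean total variation. Conditioning only on the past of $U$ at time $\ell$ cannot increase the distance. By stationarity, Eq. S5 follows on letting $\varepsilon\to0$ and then $\ell\to\infty$.

Let the superscripts $X$ and $XY$ denote conditional expectations given the corresponding pasts, and write $\gamma=\gamma_X^\varepsilon$ and $v=v_X$. Then $\lambda^X=\rho_X\gamma^X$ and $\lambda^{XY}=\rho_X\gamma^{XY}$. By (A2), $\gamma$ is bounded above and below, and equals $1+\varepsilon v+O(\varepsilon^2)$ in every $L^p$. Taylor expansion gives
$$\mathcal T^\varepsilon_{Y\to X}=E^\varepsilon\Big[\rho_X\Big(\gamma^{XY}\log\frac{\gamma^{XY}}{\gamma^X}-\gamma^{XY}+\gamma^X\Big)\Big]=\frac{\varepsilon^2}2E^\varepsilon\big[\rho_X(v^{XY}-v^X)^2\big]+O(\varepsilon^3).$$

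By Eq. S5 and the uniform moment bounds, each unobserved node $j$ contributes $r_j\int b_{Xj}(\xi_X,u)\,du+o(1)$ to the conditional expectation of $v$, in every $L^p$. The nodes other than $Y$ therefore cancel in the difference, leaving
$$v^{XY}-v^X=\sum_{u\in\xi_Y}b(\xi_X,u)-r_Y\int b(\xi_X,u)\,du+o(1).$$
The joint law of $(\xi_X,\xi_Y)$ converges in total variation to the uncoupled product law, with bounded moments. Hence
$$\frac{2\mathcal T^\varepsilon_{Y\to X}}{\varepsilon^2}\to E\Big[\lambda\cdot\frac1{2\pi}\int|\hat b(\xi,\omega)|^2S_Y\,d\omega\Big]=\frac1{2\pi}\int JS_Y\,d\omega.$$
This is the second limit in Eq. 4. ∎
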